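# Aligning the Factors across Regimes in Self-Exciting Threshold Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a threshold factor model, each loading matrix is usually regarded as identified only up to its own nonsingular transformation. Factors estimated in different regimes then cannot be joined into one series. We show that this ambiguity disappears when the threshold variable is a continuous function of the previous observation. If the noise is Gaussian, white and independent of the factors, and a lagged moment has full rank, the two loading matrices are identified up to one common transformation. No model for the factor dynamics is needed, because the noise randomizes the regime.

When the threshold variable is the lagged cross-sectional standard deviation, we construct an estimator that aligns the factors at rate $p^{1/4-\delta/2}n^{-1/2}$. Here $p$ is the dimension, $n$ is the sample size, and $\delta<1/2$ is the strength index of the weaker regime. The result assumes bounded noise eigenvalues after demeaning, $p^{\delta}=o(n)$, and nondegeneracy conditions on the factors and the switching. The rate is minimax optimal. In this setting two strong regimes can be aligned consistently if and only if $p=o(n^2)$, and a weak regime makes alignment easier.

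## 1 Introduction

Large panels of time series are common in economics and finance, and factor models are a standard way to reduce their dimension (Bai and Ng, 2002; Lam et al., 2011). An observed $p\times 1$ series is written as
$$
y_t=Ax_t+\varepsilon_t,\qquad t=1,\ldots,n,
$$
with a latent process $x_t$ of small dimension $k_0$. The pair $(A,x_t)$ can be replaced by $(AU,U^{-1}x_t)$. This does little harm, since one matrix $U$ acts on the whole path.

The ambiguity is more serious when the loadings switch between $A_1$ and $A_2$, according to a Markov chain (Liu and Chen, 2016; Urga and Wang, 2022) or a threshold variable (Massacci, 2017; Liu and Chen, 2020). Each regime then appears to have its own matrix $U_i$. With one factor, we could not say whether the exposure of a stock rises or falls in the second regime, or even whether it changes sign. For this reason Liu and Chen (2020, Section 3.3) estimate a regime-wise standardized process in place of $x_t$. Liu and Chen (2019, Remark 4) describe the same ambiguity for matrix time series.

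Related models deal with the problem through a convention or through outside information. Pelger and Xiong (2022) require the second moment of the factors not to depend on the state, and a state-dependent transformation still remains. Koo et al. (2023) attribute the rotational part of a break to the factors. Bai and Wang (2026) obtain common factor coordinates from a group of untreated units.

In this paper we ask whether the ambiguity is really present when the panel triggers its own switches. This is the self-exciting case of Tong and Lim (1980). It is also the case used in Example 3 and in the stock return analysis of Liu and Chen (2020), where the threshold variable is a lagged cross-sectional standard deviation. Like them, we leave the factor dynamics unspecified.

We obtain two main results, both for Gaussian white noise that is independent of the factors. First, under a rank condition, $(A_1,A_2)$ is identified up to a single matrix $U$. This holds for every continuous switching function and all positive definite noise covariances. Second, for the cross-sectional standard deviation we find the minimax rate at which the regimes can be aligned, under the conditions in Appendix A.1. Dimension and factor strength enter this rate in an unusual way. A larger $p$ is harmful even when both regimes are strong, and it is the weaker regime that helps.

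The idea that noise in an assignment variable creates an experiment comes from regression discontinuity designs (Lee, 2008). The closest work is Eckles et al. (2020), who estimate treatment effects from independent observations of a scalar running variable with a known noise distribution. Rokkanen (2015) uses a latent factor model in such a design. Idiosyncratic shocks serve as instruments in Gabaix and Koijen (2024). Lee et al. (2021) study regressions whose regime is set by latent factors, and there the error in the estimated factors is a nuisance. In our problem the noise covariance is unknown, both the confounder and the outcome are latent, and the randomization fades as $p$ grows. We are not aware of an earlier result of this kind for switching factor models.

Section 2 gives the model and the identification theorem. Section 3 develops the estimator and the lower bound, and Section 4 treats an unknown threshold value. Conditions and proofs are collected in the Appendix.

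## 2 Self-exciting threshold factor model

Let $s_t\in\{1,2\}$ be the regime at time $t$, with $s_1$ fixed. The model is
$$
y_t=A_{s_t}x_t+\varepsilon_t,\qquad \varepsilon_t=\Sigma_{s_t}^{1/2}e_t,\qquad s_{t+1}=1+I(z_{t+1}\ge r_0),\qquad z_{t+1}=g(y_t). \tag{1}
$$
The $p\times k_0$ matrices $A_i$ have rank $k_0$, and the $\Sigma_i$ are positive definite. The $e_t$ are independent $N(0,I_p)$ vectors, independent of the whole process $\{x_t\}$, which has finite second moments. The function $g$ is known and continuous, and $r_0$ is an interior point of its range. We take $k_0$ as known.

**Theorem 1.** *Suppose that $\mathrm E(x_{t+1}y_t')$ has rank $k_0$ for some $t$. Let a second model of the form (1), with the same $g$ and $k_0$, give the same distribution of $(y_t,y_{t+1})$. Then its loading matrices satisfy*
$$
\widetilde A_1=A_1U,\qquad \widetilde A_2=A_2U
$$
*for one nonsingular $U$. If $A_1\ne A_2$, the two models also have the same threshold value.*

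The two models in Theorem 1 may have different noise covariances and different factor processes. Neither stationarity nor weak cross-sectional dependence is required. The loading spaces of the two regimes may coincide, so a pure change of scale or a pure rotation is identified as well.

**Remark 1.** The feedback from the noise to the regime is essential. If $\{(x_t,z_t)\}$ is independent of $\{e_t\}$, then so is $U_{s_t}^{-1}x_t$, and the ambiguity is real unless the factors are restricted further. In model (1), the transformed process would depend on past noise, so it is not an admissible factor process.

**Remark 2.** Theorem 1 also holds with a delay $d$, that is, with $z_{t+d}=g(y_t)$. One replaces $t+1$ by $t+d$ in its statement and proof. The remaining results are for $d=1$.

## 3 Estimation procedure with a given threshold value

From now on $g(y)=\|y\|/\sqrt p$. With $q_0=pr_0^2$, Regime 2 holds at time $t+1$ when $\|y_t\|^2\ge q_0$. In this section $r_0$ is known, so the regimes are observed.

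**Remark 3.** This choice covers the cross-sectional standard deviation. Let the $p-1$ columns of $\Pi$ be orthonormal and orthogonal to the vector of ones. The standard deviation is $\|\Pi'y_t\|/\sqrt{p-1}$, so the procedure and its conditions are applied to $\Pi'y_t$.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_k(\cdot)$ for the $k$-th largest singular value. The letters $c$ and $C$ denote positive constants. The notation $a\asymp_p b$ means that $a/b$ and $b/a$ are both $O_p(1)$. The columns of $Q_i$ and $B_i$ are orthonormal bases of the column space of $A_i$ and of its orthogonal complement.

As in Lam et al. (2011), the squared singular values of $A_i$ have order $\lambda_i=p^{1-\delta_i}$, and Regime $i$ is strong if $\delta_i=0$. We assume $0\le\delta_i<1/2$ and put
$$
\delta=\max(\delta_1,\delta_2),\qquad \lambda=p^{1-\delta},\qquad \pi=\frac{\sqrt p}{\lambda},\qquad \rho=(n\pi)^{-1/2}=p^{1/4-\delta/2}n^{-1/2}.
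$$

Our aim is to find $k_0\times p$ matrices $\widehat L_1$ and $\widehat L_2$ such that $\widehat x_t=\widehat L_{s_t}y_t$ uses the same coordinates in both regimes. The alignment error is
$$
\Delta=\big\|(\widehat L_1A_1)^{-1}\widehat L_2A_2-I_{k_0}\big\|. \tag{2}
$$
It is set to infinity if a required inverse does not exist.

### 3.1 Initial estimation of the loading spaces

Divide the sample into four consecutive blocks $T_1,\ldots,T_4$ whose lengths differ by at most one. Let
$$
T_{j,i}=\{t:\ t-1,t\in T_j,\ s_{t-1}=s_t=i\},\qquad \widehat S_i=\frac1n\sum_{t\in T_{1,i}}y_ty_{t-1}'.
$$
The matrix $\widehat Q_i$ consists of the $k_0$ leading left singular vectors of $\widehat S_i$. Let $\ell$ be the regime with the smaller $\|\widehat S_i\|$. The matrices $\Gamma_i=\widehat Q_i'A_i$ are unknown, and it remains to estimate $\Gamma_1\Gamma_2^{-1}$.

**Remark 4.** Liu and Chen (2020) put the earlier observation on the left of the cross moment. We reverse the order because $s_t$ depends on $\varepsilon_{t-1}$ in model (1), so $\mathrm E(\varepsilon_{t-1}y_t')$ need not vanish.

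### 3.2 Estimation of the alignment

Suppose that a $k_0\times1$ statistic $\psi_t$, observed at time $t$, has mean zero given the entire factor path. Then $\mathrm E(x_{t+1}\psi_t')=0$. With $\Omega=\mathrm E\{x_{t+1}\psi_t'I(s_{t+1}=2)\}$, it follows that
$$
\mathrm E\{y_{t+1}\psi_t'I(s_{t+1}=1)\}=-A_1\Omega,\qquad \mathrm E\{y_{t+1}\psi_t'I(s_{t+1}=2)\}=A_2\Omega .
$$
The same $\Omega$ appears in both equations, so the regimes can be aligned whenever it is nonsingular. We therefore need an instrument that moves the regime without moving the factors. The dispersion of the residuals has this property.

For $s_t=\ell$, put $u_t=\widehat Q_\ell'y_t$ and $v_t=y_t-\widehat Q_\ell u_t$. If $\widehat Q_\ell$ were exact and the noise spherical, we could use the centered $\|v_t\|^2$ times any function of $u_t$. In general some signal leaks into $v_t$, and the noise in $v_t$ is correlated with the noise in $u_t$. To correct for these two effects, define for $j=2,3$, with sums over $T_{j,\ell}$,
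$$
\widehat G_j=\Big(\sum v_tu_{t-1}'\Big)\Big(\sum u_tu_{t-1}'\Big)^{-1},\qquad
\widehat D_j=\frac1{|T_{j,\ell}|}\sum(v_t-\widehat G_ju_t)u_t'.
$$
Then set
$$
\widehat\Lambda=\tfrac12(\widehat G_2'\widehat G_3+\widehat G_3'\widehat G_2),\qquad
\widehat H=\widehat D_2'\widehat D_3\,I(\sqrt p\,\|\widehat S_\ell\|\le n),
$$
$$
\widehat\tau=\frac1{|T_{2,\ell}|}\sum_{t\in T_{2,\ell}}\big(\|v_t\|^2-u_t'\widehat\Lambda u_t\big).
$$

The noise decides the next regime only when the signal is near the threshold. We select such periods with the kernel $K(a)=(1-a^2)_+^3$. Let
$$
F(u)=u\,K\!\left(\frac{u'(I+\widehat\Lambda)u+\widehat\tau-q_0}{\sqrt p}\right), \tag{3}
$$
$$
\psi_t=I(s_t=\ell)\Big\{\big(\|v_t\|^2-u_t'\widehat\Lambda u_t-\widehat\tau\big)F(u_t)-\sum_{a,b=1}^{k_0}\widehat H_{ab}\,\partial_a\partial_bF(u_t)\Big\}.
$$
Finally, summing over $t$ with $t,t+1\in T_4$, define
$$
\widehat C_i=\sum\widehat Q_i'y_{t+1}\psi_t'I(s_{t+1}=i),\qquad
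\widehat L_1=\widehat Q_1',\qquad \widehat L_2=-\widehat C_1\widehat C_2^{-1}\widehat Q_2'. \tag{4}
$$

**Theorem 2.** *Assume Conditions 1–6 in Appendix A.1. If $n,p\to\infty$ with $p^\delta=o(n)$ and $\rho\to0$, the estimator (4) satisfies*
$$
\Delta=O_p\big(p^{1/4-\delta/2}n^{-1/2}\big).
$$

The estimator does not use the strengths or the noise covariances, and $p$ may exceed $n$. The requirement $p^\delta=o(n)$ is implied by the assumption $p^{\delta_1+\delta_2}=o(n)$ of Liu and Chen (2020). Theorem 2 also yields an estimator of the latent process itself.

**Corollary 1.** *Under the assumptions of Theorem 2, for each $t\notin T_1$,*
$$
\|\Gamma_1^{-1}\widehat x_t-x_t\|=O_p\big(\rho+p^{-(1-\delta)/2}\big).
$$

The matrix $\Gamma_1$ in Corollary 1 is the same whichever regime holds at time $t$.

### 3.3 Optimality of the rate

Conditions 5 and 6 are rank conditions on lagged moments of the factors. They hold, in particular, if
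$$
\mathrm E(x_{t+1}\mid x_1,\ldots,x_t)=\phi_t\Phi x_t. \tag{5}
$$
Here $\Phi$ is nonrandom with singular values in $[c,C]$, and $\phi_t\in[c,C]$ is any scalar function of $x_1,\ldots,x_t$.

**Proposition 1.** *If $n,p\to\infty$ and $\rho\to0$, then Conditions 1–4 and (5) imply Conditions 5 and 6.*

**Theorem 3.** *Fix $k_0$ and $\delta_1,\delta_2\in[0,1/2)$. For all $n$ and $p>k_0$ there are two models satisfying Conditions 1–4 and (5), with constants depending only on $k_0$, such that every estimator $(\widehat L_1,\widehat L_2)$ has*
$$
P\Big(\Delta>c\min\{1,\ p^{1/4-\delta/2}n^{-1/2}\}\Big)\ge 3/8
$$
*under at least one of them. The two models share their threshold value, noise covariances and loading spaces. The loading spaces can be prescribed arbitrarily.*

Consider the class defined by Conditions 1–4 and (5), with constants loose enough to include these two models. Theorem 2 holds along every sequence of models in the class, and hence uniformly over it. Thus $\rho$ is the minimax rate when $p^\delta=o(n)$ and $\rho\to0$. No estimator is uniformly consistent when $\rho\not\to0$. For two strong regimes, uniformly consistent alignment is possible exactly when $p=o(n^2)$.

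The rate has a simple interpretation. In the weaker regime the signal moves $\|y_t\|^2$ over a range of order $\lambda$, while the noise moves it by order $\sqrt p$. The noise therefore decides the next regime in about $n\pi$ periods, and this is the effective sample size. Liu and Chen (2020) found that a strong regime helps to estimate the loading space of a weak one. For alignment the help goes in the opposite direction, because a weaker signal leaves more transitions to chance.

## 4 When the threshold value is unknown

If the loading spaces are separated, the regimes can be recovered first. Divide the sample into five blocks, with an extra block $T_0$ at the start. Following Liu and Chen (2020), suppose that $r_1<r_0<r_2$ for known $r_1$ and $r_2$.

Let $\widetilde Q_1$ and $\widetilde Q_2$ contain the $k_0$ leading eigenvectors of $\sum y_ty_t'$, summed over $t\in T_0$ with $z_t<r_1$ and with $z_t\ge r_2$, respectively. Put $\check s_t=\arg\max_i\|\widetilde Q_i'y_t\|$, and choose
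$$
\widehat r\in\arg\min_{r\ge0}\ \#\{t\notin T_0:\ \check s_t\ne1+I(z_t\ge r)\}.
$$
Then apply Section 3 with the labels $\widehat s_t=1+I(z_t\ge\widehat r)$. In (3), replace $q_0$ by $\widehat q=\min\{pz_t^2:t\in T_1,\ \widehat s_t=2\}$.

**Theorem 4.** *Under the assumptions of Theorem 2 and Condition 7, the probability that $\widehat s_t=s_t$ for all $t\notin T_0$ tends to one. The resulting estimator satisfies $\Delta=O_p(\rho)$.*

Under Condition 7, therefore, the optimal rate is attained without knowing the threshold value.

## Appendix A.1 Regularity Conditions

The number $k_0$, the indices $\delta_i$ and all constants are fixed as $n,p\to\infty$.

**Condition 1.** The eigenvalues of $\Sigma_1$ and $\Sigma_2$ lie in $[c,C]$.

**Condition 2.** The squared singular values of $A_i$ lie in $[c\lambda_i,C\lambda_i]$, where $\lambda_i=p^{1-\delta_i}$ and $0\le\delta_i<1/2$.

**Condition 3.** $c\lambda_i\le q_0-\operatorname{tr}\Sigma_i\le C\lambda_i$ for $i=1,2$.

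**Condition 4.** $\mathrm E\|x_t\|^4\le C$. There are functions $V_t\ge1$ of $x_1,\ldots,x_t$, with $\mathrm EV_t^2\le C$, such that:

(a) The conditional density of $x_t$ given its past is at most $C$. For each $R$, it is at least $c(R)>0$ on $\{\|x\|\le R\}$ whenever $V_{t-1}\le R$.

(b) $\mathrm E(\|x_{t+1}\|^2\mid x_1,\ldots,x_t)\le C(\|x_t\|^2+V_{t-1})$.

**Condition 5.** For $i=1,2$ and $j=1,2,3$, the inverse of $n^{-1}\sum_{t\in T_{j,i}}x_tx_{t-1}'$ is $O_p(1)$.

For the next condition, put
$$
\tau_i=\operatorname{tr}(B_i'\Sigma_iB_i),\qquad \kappa_i=q_0-\tau_i\asymp\lambda_i,\qquad \varsigma_i^2=2\|B_i'\Sigma_iB_i\|_F^2/p\asymp1 .
$$
When $s_t=i$, define
$$
\eta_t=Q_i'\varepsilon_t,\qquad \xi_t=\frac{\|B_i'\varepsilon_t\|^2-\tau_i}{\sqrt p},\qquad a_t=\frac{\|Q_i'y_t\|^2-\kappa_i}{\sqrt p}.
$$
Then $a_t+\xi_t=(\|y_t\|^2-q_0)/\sqrt p$, so $s_{t+1}=2$ if and only if $a_t+\xi_t\ge0$. Let $\omega_i(a)=K(a)\varsigma_i\varphi(a/\varsigma_i)$, where $\varphi$ is the standard normal density.

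**Condition 6.** For each $i$ with $\delta_i=\delta$, the inverse of
$$
\Omega_i=\frac1{n\pi}\sum_{t,t+1\in T_4}I(s_t=i)\,\omega_i(a_t)\,x_{t+1}x_t'
$$
is $O_p(1)$.

The last condition is used only in Theorem 4.

**Condition 7.** $\|Q_1'Q_2\|\le1-c$ and $n\le p^C$. The proportions of $t\in T_0$ with $z_t<r_1$ and with $z_t\ge r_2$ are bounded away from zero in probability.

**Remark 5.** Condition 3 places the threshold within the reach of the signal in each regime, so that all four transitions keep occurring. For a weak regime it requires $r_0^2$ to exceed the average noise variance by order $p^{-\delta_i}$. Conditions 5 and 6 ask for serial dependence within the regimes and near the threshold. They play the roles of Conditions 5 and 8 in Liu and Chen (2020).

**Remark 6.** A stationary Gaussian VAR(1) with nonsingular coefficient and innovation covariance matrices satisfies Condition 4 and (5), with $V_t=1+\|x_t\|^2$. Equicorrelated noise becomes spherical after the transformation in Remark 3. Hence Setting 1 of Example 3 in Liu and Chen (2020) is covered. Strong noise correlation that survives demeaning is allowed in Theorem 1 but not in Theorems 2 and 4.

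## Appendix A.2 Lemmas and Proofs

Let $\mathcal F_t$ be generated by $\{(x_u,e_u):u\le t\}$. Let $\mathcal G_t$ be generated by the whole factor process and $\{e_u:u\le t\}$. Then $s_t$ is $\mathcal F_{t-1}$-measurable, and $e_t$ is independent of $\mathcal G_{t-1}$. The law of $x_t$ given $(\mathcal F_{t-1},e_t)$ is its law given its own past.

Under Condition 1, all moments of $\xi_t$ and $\eta_t$ given $\mathcal G_{t-1}$ are bounded. We also use the standard bound $\|(e_1,\ldots,e_n)\|=O_p(\sqrt{n+p})$ for a Gaussian matrix. Except in the proofs of Theorems 1 and 3, $n$ and $p$ are taken sufficiently large.

**Lemma 1.** *Let $x\in\mathbb R^{k_0}$ have density at most $C$. Let $\eta\in\mathbb R^{k_0}$ be fixed, and let $\Gamma$ be a fixed square matrix with squared singular values of order $\lambda_i$. For an interval $\mathcal I\subset[c\lambda_i,C\lambda_i]$ of length $h\lambda_i$, put $\mathcal A=\{\|\Gamma x+\eta\|^2\in\mathcal I\}$.*

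*(a) $P(\mathcal A)\le Ch$, and $\|x\|\le C(1+\|\eta\|)$ on $\mathcal A$.*

*(b) If $\|\eta\|\le C$ and the density is at least $c$ on a sufficiently large fixed ball, then $P(\mathcal A)\ge ch$ and $\mathrm E\{xx'I(\mathcal A)\}\succeq chI$.*

*Proof:* The shell $\mathcal S=\{u:\|u\|^2\in\mathcal I\}$ has volume of order $h\lambda_i^{k_0/2}$, and $|\det\Gamma|\asymp\lambda_i^{k_0/2}$. The change of variables $x=\Gamma^{-1}(u-\eta)$ gives (a) and the first part of (b). For a unit vector $b$, the symmetry of $\mathcal S$ gives
$$
\int_{\mathcal S}\{b'\Gamma^{-1}(u-\eta)\}^2du\ \ge\ \int_{\mathcal S}(b'\Gamma^{-1}u)^2du\ \ge\ c\operatorname{vol}(\mathcal S).
$$
This proves the second part. ∎

Lemma 1 will be applied to $x_t$ conditionally on $(\mathcal F_{t-1},e_t)$. Choose $C_0$ so that $\mathcal N_t=\{|\xi_t|+\|\eta_t\|\le C_0\}$ has probability at least $1/2$ given $\mathcal F_{t-1}$. Since $\sqrt p=o(\lambda_i)$, on $\mathcal N_t\cap\{s_t=i\}$ we have
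$$
\|Q_i'y_t\|^2\in[\kappa_i/4,\kappa_i/2]\ \Rightarrow\ s_{t+1}=1,\qquad
\|Q_i'y_t\|^2\in[2\kappa_i,3\kappa_i]\ \Rightarrow\ s_{t+1}=2. \tag{6}
$$

**Lemma 2.** *Assume Conditions 1–4, and fix a block and a regime $i$.*

*(a) For every $\epsilon>0$ there are $c$ and $R$ such that, with probability at least $1-\epsilon$, at least $cn$ times $t$ in the block have $s_t=i$ and $V_{t-1}\le R$.*

*(b) Let $\mathcal I$ be a nonrandom interval as in Lemma 1, with $nh\to\infty$. Summing over the block, the smallest eigenvalue of*
$$
\frac1{nh}\sum x_tx_t'\,I\big(s_t=i,\ \mathcal N_t,\ \|Q_i'y_t\|^2\in\mathcal I\big)
$$
*is bounded away from zero in probability.*

*Proof:* By Markov's inequality there is an $R_1$ such that $V_{t-1}\le R_1$ for at least half of the block, with probability at least $1-\epsilon/3$. At each such time, Lemma 1(b) and (6) give $P(s_{t+1}=i\mid\mathcal F_{t-1})\ge c$. The sum of the martingale differences $I(s_{t+1}=i)-P(s_{t+1}=i\mid\mathcal F_{t-1})$ is $O_p(\sqrt n)$. So Regime $i$ occurs at least $c_1n$ times with probability at least $1-2\epsilon/3$. For large $R$, fewer than $c_1n/2$ times have $V_{t-1}>R$, with probability at least $1-\epsilon/3$. This proves (a).

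The summands in (b) are bounded and are nonzero with probability at most $Ch$, by Lemma 1(a). Their sum therefore differs from the sum of their means given $\mathcal F_{t-1}$ by $O_p(\sqrt{nh})$. At each time counted in (a), this mean is at least $chI$, by Lemma 1(b). ∎

**Lemma 3.** *Under the assumptions of Theorem 2, with $\widehat P_i=I-\widehat Q_i\widehat Q_i'$,*
$$
\|\widehat P_iA_i\|=O_p(\sqrt{p/n}),\qquad \|\widehat S_i\|\asymp_p\lambda_i .
$$
*With probability tending to one, the squared singular values of $\Gamma_i$ have order $\lambda_i$.*

*Proof:* All sums are over $T_{1,i}$. Write $n\widehat S_i=A_iX+\Xi$, where $X=\sum x_ty_{t-1}'$ and $\Xi=\sum\varepsilon_ty_{t-1}'$. Since $p=o(n\lambda_i)$,
$$
\Theta:=\Big\|\sum y_{t-1}y_{t-1}'\Big\|=O_p(n\lambda_i+n+p)=O_p(n\lambda_i).
$$
For unit vectors $a$ and $b$, the sum $a'\Xi b$ has conditionally centered Gaussian increments, with total conditional variance at most $C\Theta$. The exponential supermartingale inequality gives
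$$
P(a'\Xi b>w,\ \Theta\le Mn\lambda_i)\le\exp\{-w^2/(2CMn\lambda_i)\}.
$$
A union bound over two $1/4$-nets of the sphere, each of size at most $9^p$, yields $\|\Xi\|=O_p(\sqrt{pn\lambda_i})=o_p(n\lambda_i)$.

Next, $\|X\|\le(\Theta\sum\|x_t\|^2)^{1/2}=O_p(n\sqrt{\lambda_i})$, and
$$
XQ_i=\Big(\sum x_tx_{t-1}'\Big)A_i'Q_i+O_p(n).
$$
By Condition 5, all $k_0$ singular values of $X$ are $\asymp_pn\sqrt{\lambda_i}$. Hence $\|\widehat S_i\|\asymp_p\lambda_i$.

Since $\|\widehat P_in\widehat S_i\|=\sigma_{k_0+1}(n\widehat S_i)\le\|\Xi\|$, we have
$$
\|\widehat P_iA_i\|\,\sigma_{k_0}(X)\le\|\widehat P_iA_iX\|\le2\|\Xi\|.
$$
This gives the first bound. The last assertion follows from $\Gamma_i'\Gamma_i=A_i'A_i-A_i'\widehat P_iA_i$ and $p/n=o(\lambda_i)$. ∎

By Lemma 3, the selected regime has $\delta_\ell=\delta$ with probability tending to one. It suffices to analyze the estimator for each fixed $\ell$ with this property. We drop the index $\ell$ from $A$, $\Sigma$, $Q$, $B$, $\widehat Q$, $\widehat P$ and $\Gamma$. Define
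$$
G=\widehat PA\Gamma^{-1},\qquad J=\widehat P-G\widehat Q',\qquad \nu_t=J\varepsilon_t,
$$
$$
\Lambda=G'G,\qquad \tau=\operatorname{tr}(J\Sigma J'),\qquad D=J\Sigma\widehat Q,\qquad H=D'D.
$$
When $s_t=\ell$,
$$
u_t=\Gamma x_t+\widehat Q'\varepsilon_t,\qquad v_t=Gu_t+\nu_t. \tag{7}
$$
Lemma 3 gives $\|G\|_F=O_p(\sqrt{p/(n\lambda)})=o_p(1)$. We may therefore work on the event $\|G\|\le1$, where $\|J\|\le2$. Put
$$
\alpha=\rho\sqrt p=(\lambda\sqrt p/n)^{1/2}.
$$
Note that $\sqrt{p/n}\le\alpha$, because $\lambda\ge\sqrt p$.

**Lemma 4.** *Under the assumptions of Theorem 2,*
$$
\lambda\|\widehat\Lambda-\Lambda\|+|\widehat\tau-\tau|+\|\widehat H-H\|=O_p(\alpha).
$$

*Proof:* Take $j\in\{2,3\}$ and sum over $T_{j,\ell}$. By the Cauchy–Schwarz inequality, $\|\sum x_tx_{t-1}'\|=O_p(\sqrt{n|T_{j,\ell}|})$. Condition 5 then gives $|T_{j,\ell}|\asymp_pn$. Also $\sum u_tu_t'=O_p(n\lambda)$, and
$$
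\sum u_tu_{t-1}'=\Gamma\Big(\sum x_tx_{t-1}'\Big)\Gamma'+O_p(n\sqrt\lambda)
$$
has inverse $O_p(1/(n\lambda))$. By (7),
$$
\widehat G_j-G=\Big(\sum\nu_tu_{t-1}'\Big)\Big(\sum u_tu_{t-1}'\Big)^{-1},
$$
$$
\widehat D_j-D=\frac1{|T_{j,\ell}|}\Big\{\sum(\nu_tu_t'-D)-(\widehat G_j-G)\sum u_tu_t'\Big\}.
$$

Let $Y$ be any matrix with $p$ rows that is determined before block $T_j$. The terms $Y'\nu_tu_{t-1}'$ and $Y'(\nu_tu_t'-D)$, multiplied by $I(t\in T_{j,\ell})/\|Y\|_F$, are $\mathcal G_t$-martingale differences. Their mean squared Frobenius norms are at most $C\lambda$. Therefore
$$
\|Y'(\widehat G_j-G)\|_F=O_p\big(\|Y\|_F/\sqrt{n\lambda}\big),\qquad
\|Y'(\widehat D_j-D)\|_F=O_p\big(\|Y\|_F\sqrt{\lambda/n}\big). \tag{8}
$$
Taking $Y=I_p$ gives $\|\widehat G_2\|_F=O_p(\sqrt{p/(n\lambda)})$ and $\|\widehat D_2\|_F=O_p(1+\sqrt{p\lambda/n})$. Applying (8) with $Y=\widehat G_2$, $G$, $\widehat D_2$ and $D$, we obtain
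$$
\widehat G_2'\widehat G_3-\Lambda=\widehat G_2'(\widehat G_3-G)+(\widehat G_2-G)'G=O_p\big(\sqrt p/(n\lambda)\big),
$$
$$
\widehat D_2'\widehat D_3-H=\widehat D_2'(\widehat D_3-D)+(\widehat D_2-D)'D=O_p(\alpha+\alpha^2).
$$
The first line proves the bound for $\widehat\Lambda$.

For $\widehat H$, let $\widehat\alpha^2=\sqrt p\|\widehat S_\ell\|/n$, so that $\widehat\alpha\asymp_p\alpha$. On $\{\widehat\alpha\le1\}$ we have $\alpha^2\le\alpha(\alpha/\widehat\alpha)=O_p(\alpha)$. On $\{\widehat\alpha>1\}$ the error is $\|H\|\le C\widehat\alpha=O_p(\alpha)$.

Finally, (7) gives
$$
\|v_t\|^2-u_t'\widehat\Lambda u_t=\|\nu_t\|^2+2u_t'G'\nu_t+u_t'(\Lambda-\widehat\Lambda)u_t. \tag{9}
$$
Average this over $T_{2,\ell}$. The variables $\|\nu_t\|^2-\tau$ are martingale differences with variance at most $Cp$, so the first term gives $\tau+O_p(\sqrt{p/n})$. The second gives $O_p(\sqrt\lambda\|G\|_F)=O_p(\sqrt{p/n})$ by the Cauchy–Schwarz inequality. The third gives $O_p(\alpha)$. ∎

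**Lemma 5.** *Let $(u,\nu)$ be jointly Gaussian, with $\mathrm E\nu=0$, $\mathrm E\|\nu\|^2=\tau$ and $\operatorname{Cov}(\nu,u)=D$. If $f$ is twice continuously differentiable with compact support, then*
$$
\mathrm E\{(\|\nu\|^2-\tau)f(u)\}=\sum_{a,b}(D'D)_{ab}\,\mathrm E\,\partial_a\partial_bf(u).
$$

*Proof:* Apply Gaussian integration by parts (Stein, 1981) twice. For the $m$-th coordinate of $\nu$,
$$
\mathrm E\{(\nu_m^2-\mathrm E\nu_m^2)f(u)\}=\sum_aD_{ma}\mathrm E\{\nu_m\partial_af(u)\}=\sum_{a,b}D_{ma}D_{mb}\,\mathrm E\,\partial_a\partial_bf(u).
$$
Now sum over $m$. ∎

**Proof of Theorem 1.** Let $\varphi_i$ be the $N(0,\Sigma_i)$ density, and define
$$
m(y)=\mathrm E\{x_{t+1}\varphi_{s_t}(y-A_{s_t}x_t)\},\qquad s(y)=1+I(g(y)\ge r_0).
$$
The vector $e_t$ is independent of $(x_t,x_{t+1},s_t)$, and $\varepsilon_{t+1}$ has mean zero given $\mathcal G_t$. So for every Borel set $\mathcal S$,
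$$
\mathrm E\{y_{t+1}I(y_t\in\mathcal S)\}=\int_{\mathcal S}A_{s(y)}m(y)\,dy.
$$
Similarly $\int m(y)y'dy=\mathrm E(x_{t+1}y_t')$, so the values of $m$ span $\mathbb R^{k_0}$.

For real vectors $y$, $w$ and $b$, we have $|\varphi_i(y+\sqrt{-1}\,w-b)|\le\varphi_i(0)\exp(w'\Sigma_i^{-1}w/2)$. Hence $m$ extends to an entire function. The same holds for the function $\widetilde m$ of the second model.

Equality of the two distributions gives $A_{s(y)}m(y)=\widetilde A_{\widetilde s(y)}\widetilde m(y)$ almost everywhere. The sets $\{g<\min(r_0,\widetilde r_0)\}$ and $\{g>\max(r_0,\widetilde r_0)\}$ are open and nonempty. Analytic continuation from these two sets shows that
$$
\begin{pmatrix}A_1\\A_2\end{pmatrix}m(y)=\begin{pmatrix}\widetilde A_1\\ \widetilde A_2\end{pmatrix}\widetilde m(y)\qquad\text{for all }y.
$$
The column space of the left stacked matrix is therefore contained in that of the right one. Both have dimension $k_0$, which proves the first assertion.

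Suppose $r_0<\widetilde r_0$. On the nonempty open set $\{r_0<g<\widetilde r_0\}$ we have $A_2m=\widetilde A_1\widetilde m=A_1m$. This identity extends to all $y$, so $A_1=A_2$. The case $r_0>\widetilde r_0$ is symmetric. ∎

**Proof of Theorem 2.** For use in Theorem 4, we allow $q_0$ in (3) to be replaced by any $\widehat q$ that is determined before $T_4$ and satisfies $\widehat q-q_0=o_p(\sqrt p)$.

Let $\mathcal E$ be the event that the bounds of Lemmas 3 and 4 hold with a fixed constant $M$, and that $|\widehat q-q_0|\le\epsilon_n\sqrt p$ for a suitable $\epsilon_n\to0$. This event is determined before $T_4$, and its probability is arbitrarily close to one for large $M$. All variables below are multiplied by $I(\mathcal E)$, and constants may depend on $M$. Sums are over $t$ with $t,t+1\in T_4$.

Rescaling $\psi_t$ does not change (4), so we divide it by $\sqrt{p\lambda}$. Put $f=F/\sqrt\lambda$ and
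$$
\widehat\xi_t=\frac{\|v_t\|^2-u_t'\widehat\Lambda u_t-\widehat\tau}{\sqrt p},\qquad
\widehat a_t=\frac{u_t'(I+\widehat\Lambda)u_t+\widehat\tau-\widehat q}{\sqrt p}.
$$
Then
$$
\psi_t=I(s_t=\ell)\Big\{\widehat\xi_tf(u_t)-p^{-1/2}\sum_{a,b}\widehat H_{ab}\partial_a\partial_bf(u_t)\Big\}.
$$
Let $W_i=(n\pi)^{-1}\Gamma_i^{-1}\widehat C_i$. By (2) and (4),
$$
\Delta=\|(W_1+W_2)W_2^{-1}\|. \tag{10}
$$
We show that $W_1+W_2=O_p(\rho)$ and $W_2^{-1}=O_p(1)$.

*Step 1: moments near the threshold.* The matrix $J'J-BB'$ has bounded norm and rank at most $3k_0$, so $|\tau-\tau_\ell|\le C$. It follows that $\widehat q-\widehat\tau=\kappa_\ell+o(\sqrt p)$. Also $\|\widehat\Lambda\|=o(1)$. Hence $\|u\|^2\asymp\lambda$ on the support of $f$. Since $\lambda\le p$, the function $f$ and its first two derivatives are bounded by a constant.

Let $\mathcal W_t=\{s_t=\ell,\ \min(|a_t|,|\widehat a_t|)\le1\}$. Outside this event, $\psi_t=0$. For $s_t=\ell$ put
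$$
Z_t=1+\|\eta_t\|+\|\widehat Q'\varepsilon_t\|+|\xi_t|+\big|\|\nu_t\|^2-\|B'\varepsilon_t\|^2\big|+\sqrt{n\lambda/p}\,\|G'\nu_t\|.
$$
All moments of $Z_t$ given $\mathcal F_{t-1}$ are bounded.

Apply Lemma 1(a) to $Q'y_t$ and to $(I+\widehat\Lambda)^{1/2}u_t$. It gives $P(\mathcal W_t\mid\mathcal F_{t-1},e_t)\le C\pi$. It also shows that, on $\mathcal W_t$, we have $\|x_t\|\le CZ_t$ and hence $\|u_t\|\le C\sqrt\lambda Z_t$. Now condition successively on $\mathcal F_t$, on $(\mathcal F_{t-1},e_t)$ and on $\mathcal F_{t-1}$, using Condition 4(b) at the first step. For every fixed $j$, this yields
$$
\mathrm E\{(1+\|x_{t+1}\|^2)Z_t^jI(\mathcal W_t)\}\le C\pi. \tag{11}
$$

*Step 2: validity of the instrument.* By (9) and Lemma 4, on $\mathcal W_t$,
$$
\big|\widehat\xi_t-p^{-1/2}(\|\nu_t\|^2-\tau)\big|\le C\rho Z_t^2. \tag{12}
$$
Define
$$
\psi_t^*=I(s_t=\ell)\,p^{-1/2}\Big\{(\|\nu_t\|^2-\tau)f(u_t)-\sum_{a,b}H_{ab}\partial_a\partial_bf(u_t)\Big\}.
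$$
Then $\|\psi_t^*\|\le CZ_tI(\mathcal W_t)$. By (12) and Lemma 4, $\|\psi_t-\psi_t^*\|\le C\rho Z_t^2I(\mathcal W_t)$.

Lemma 5 gives $\mathrm E(\psi_t^*\mid\mathcal G_{t-1})=0$. As $x_{t+1}$ is $\mathcal G_{t-1}$-measurable, the matrices $x_{t+1}\psi_t^{*\prime}$ are martingale differences. We use (11) to bound their second moments and the first moments of the remainder. This gives
$$
\frac1{n\pi}\sum x_{t+1}\psi_t'=O_p\big((n\pi)^{-1/2}\big)+O_p(\rho)=O_p(\rho).
$$
The terms $I(s_{t+1}=i)\Gamma_i^{-1}\widehat Q_i'\varepsilon_{t+1}\psi_t'$ are also martingale differences, with second moments at most $C\pi$. Therefore
$$
W_i=\frac1{n\pi}\sum I(s_{t+1}=i)\,x_{t+1}\psi_t'+O_p(\rho), \tag{13}
$$
and $W_1+W_2=O_p(\rho)$.

*Step 3: relevance of the instrument.* By (12) and the definition of $Z_t$, we have $|\widehat\xi_t-\xi_t|\le o(1)Z_t^2$ on $\mathcal W_t$. The same bound holds for $|\widehat a_t-a_t|$, because
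$$
\widehat a_t+\widehat\xi_t=a_t+\xi_t+(q_0-\widehat q)/\sqrt p .
$$
Since $K$ is Lipschitz and $\|\widehat H\|=o(\sqrt p)$, (7) gives
$$
\big\|\psi_t-I(s_t=\ell)\,\xi_tK(a_t)\,\Gamma x_t/\sqrt\lambda\big\|\le o(1)Z_t^4I(\mathcal W_t).
$$
It follows from (11) and (13) that
$$
W_2=\Big\{\frac1{n\pi}\sum I(s_t=\ell)K(a_t)\,\xi_tI(\xi_t\ge-a_t)\,x_{t+1}x_t'\Big\}\frac{\Gamma'}{\sqrt\lambda}+o_p(1). \tag{14}
$$

On $\{s_t=\ell\}$, let $\mu(a,\eta)=\mathrm E\{\xi_tI(\xi_t\ge-a)\mid\mathcal G_{t-1},\eta_t=\eta\}$. Gaussian regression gives $B'\varepsilon_t=\beta\eta_t+w$, where $\|\beta\|\le C$ and $w$ is independent of $\eta_t$. The covariance of $w$ has eigenvalues in $[c,C]$. It differs from $B'\Sigma B$ by a matrix of bounded norm and rank at most $k_0$.

Thus, given $\eta_t=\eta$, the variable $\xi_t$ differs from $(\|w\|^2-\mathrm E\|w\|^2)/\sqrt p$ by at most $C(1+\|\eta\|^2)/\sqrt p$ in $L^2$. The latter variable has bounded fourth moment. After division by $\varsigma_\ell$, it converges to $N(0,1)$ by Lyapunov's theorem. Consequently $|\mu(a,\eta)|\le C(1+\|\eta\|^2)$, and $\mu(a,\eta)-\varsigma_\ell\varphi(a/\varsigma_\ell)\to0$ uniformly in $a$ and in bounded $\eta$. These two facts imply
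$$
\sup_a|\mu(a,\eta)-\varsigma_\ell\varphi(a/\varsigma_\ell)|\le o(1)(1+\|\eta\|^4). \tag{15}
$$

The variable $a_t$ is determined by $(\mathcal G_{t-1},\eta_t)$. So replacing $\xi_tI(\xi_t\ge-a_t)$ in (14) by $\mu(a_t,\eta_t)$ changes the normalized sum by a martingale, which is $O_p(\rho)$ by (11). Then (15) and (11) give
$$
W_2=\Omega_\ell\,\Gamma'/\sqrt\lambda+o_p(1).
$$
Condition 6 and Lemma 3 yield $W_2^{-1}=O_p(1)$. The theorem follows from (10). ∎

**Proof of Corollary 1.** Let $M_1=I$ and $M_2=\Gamma_1^{-1}\widehat L_2A_2$. When $s_t=i$,
$$
\Gamma_1^{-1}\widehat x_t=M_i\big(x_t+\Gamma_i^{-1}\widehat Q_i'\varepsilon_t\big).
$$
Here $\|M_i-I\|=O_p(\rho)$ and $\|\Gamma_i^{-1}\|=O_p(\lambda^{-1/2})$. Also $\widehat Q_i'\varepsilon_t=O_p(1)$, since $\widehat Q_i$ is determined before time $t$. ∎

**Proof of Proposition 1.** After a shift of the time index, both conditions concern a matrix $(nh)^{-1}\sum w_tx_{t+1}x_t'$ with bounded, nonnegative, $\mathcal F_t$-measurable weights. For Condition 5, $w_t=I(s_t=s_{t+1}=i)$ and $h=1$. For Condition 6, $w_t=I(s_t=i)\omega_i(a_t)$ and $h=\pi$.

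Condition 4, together with Lemma 1(a) in the second case, gives $\mathrm E(w_t^2\|x_{t+1}\|^2\|x_t\|^2)\le Ch$. Subtracting conditional means and using (5),
$$
\frac1{nh}\sum w_tx_{t+1}x_t'=\Phi\,\frac1{nh}\sum\phi_tw_tx_tx_t'+O_p\big((nh)^{-1/2}\big).
$$
In each case $w_t\ge c$ on an event of the form in Lemma 2(b). For Condition 5 we use the appropriate interval in (6). For Condition 6 we use $[\kappa_i-\sqrt p/2,\ \kappa_i+\sqrt p/2]$. Omitting the last term of a block does not affect Lemma 2(b). Hence the matrix multiplying $\Phi$ has smallest eigenvalue bounded away from zero in probability. ∎

**Proof of Theorem 3.** Take any $Q_1$ and $Q_2$, and set
$$
A_i=\sqrt{\lambda_i}\,Q_i,\qquad \Sigma_i=(2-\lambda_i/p)I_p,\qquad q_0=2p,\qquad s_1=1 .
$$
Then $q_0-\operatorname{tr}\Sigma_i=\lambda_i$. In the first model, $x_0=0$ and $x_{t+1}$ is $N(x_t/2,I)$ given the past.

In the second model, the factor process imitates a switch of scale. For $0<\theta\le1$, its loadings are $A_1$ and $A_2/(1+\theta)$, and its factors are
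$$
\widetilde x_t=(1+\theta)^{d_t}x_t,\qquad d_t=I(\|x_{t-1}\|\ge1).
$$
This process is independent of the noise and generates the same filtration as $x_t$. Its conditional laws are Gaussian, with covariance between $I$ and $4I$. It satisfies (5) with $\Phi=I/2$ and $\phi_t=(1+\theta)^{d_{t+1}-d_t}\in[1/2,2]$. Thus both models satisfy Conditions 1–4 and (5), with $V_t=1+\|x_t\|^2$.

Under the second model,
$$
y_t=A_{s_t}w_t+\varepsilon_t,\qquad w_t=\gamma_tx_t,\qquad \gamma_t=(1+\theta)^{d_t-I(s_t=2)}.
$$
Here $\gamma_1=1$, and by induction $\gamma_{t+1}$ is a function of $\{(w_u,y_u):u\le t\}$. We show that $\gamma_t$ rarely differs from one.

For $s_t=i$, put $\chi_t=\|B_i'\varepsilon_t\|^2-\operatorname{tr}\Sigma_i$. Then $s_{t+1}=2$ if and only if
$$
\big\|w_t+\eta_t/\sqrt{\lambda_i}\big\|\ge(1-\chi_t/\lambda_i)_+^{1/2}.
$$
Since $|(1-a)_+^{1/2}-1|\le|a|$, the indicators $I(s_{t+1}=2)$ and $I(\|w_t\|\ge1)$ can differ only if
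$$
\big|\|w_t\|-1\big|\le\zeta_t:=\|\eta_t\|/\sqrt{\lambda_i}+|\chi_t|/\lambda_i .
$$
The indicators $I(\|w_t\|\ge1)$ and $d_{t+1}$ can differ only if $\gamma_t\ne1$ and $\big|\|w_t\|-1\big|\le\theta$.

Given $(\mathcal F_{t-1},e_t)$, the vector $w_t$ has a bounded density. So the event $\big|\|w_t\|-1\big|\le h$ has conditional probability at most $Ch$ for every $h>0$. Moreover $\mathrm E(\zeta_t+\zeta_t^3)\le C\pi$. Let $b_1=0$ and $b_{t+1}=\mathrm E\{(1+\|w_t\|^2)I(\gamma_{t+1}\ne1)\}$. Then
$$
b_{t+1}\le C\,\mathrm E\{(1+\zeta_t^2)\zeta_t\}+C\theta P(\gamma_t\ne1)\le C\pi+C\theta b_t .
$$
For $\theta$ below a constant, it follows that $b_t\le2C\pi$ for all $t$.

Now compare the laws of $\{(w_t,y_t):t\le n\}$ in the two models, taking $w_t=x_t$ in the first. The law of $y_t$ given $w_t$ and the past is the same in both. The law of $w_{t+1}$ given the past is $N(w_t/2,I)$ in the first model and
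$$
N\big(\gamma_{t+1}\gamma_t^{-1}w_t/2,\ \gamma_{t+1}^2I\big)
$$
in the second. The Kullback–Leibler divergence of the latter from the former is at most
$$
C\theta^2(1+\|w_t\|^2)\{I(\gamma_t\ne1)+I(\gamma_{t+1}\ne1)\}.
$$
Since $\mathrm E(\|w_t\|^2\mid\mathcal F_{t-1})\le C(1+\|w_{t-1}\|^2)$, its mean under the second model is at most $C\theta^2(b_t+b_{t+1})$. By the chain rule, the total divergence is at most $Cn\pi\theta^2$. The same bound holds for the laws of $(y_1,\ldots,y_n)$.

Choose $\theta=c\min(1,\rho)$, with $c$ small enough that this bound is at most $1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$.

For any estimator, let $M=(\widehat L_1A_1)^{-1}\widehat L_2A_2$. Its losses under the two models are $\|M-I\|$ and $\|M/(1+\theta)-I\|$. If both were at most $\theta/4$, the triangle inequality would give $\theta\le\theta/4+\theta/2$, which is false. Hence the two probabilities of $\{\Delta>\theta/4\}$ sum to at least $3/4$. ∎

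**Proof of Theorem 4.** We first bound the error probability of $\check s_t$. The observations used for $\widetilde Q_i$ all belong to Regime $i$, and each is selected on the basis of its past. The upper bound on the density in Condition 4(a) implies $\mathrm E(x_tx_t'\mid\mathcal F_{t-1})\succeq cI$. By Condition 7 and a martingale second moment bound, their factor matrix $X$ has $\sigma_{k_0}(X)\asymp_p\sqrt n$.

Their data matrix is $A_iX+\Xi$, with $\|\Xi\|=O_p(\sqrt{n+p})=o_p(\sqrt{n\lambda_i})$. The last argument in the proof of Lemma 3 therefore gives $\|\widetilde Q_i\widetilde Q_i'-Q_iQ_i'\|=o_p(1)$. Let $\mathcal E_0$ be the event that both of these norms are below a small constant. On $\mathcal E_0$, the separation in Condition 7 shows that $\check s_t\ne s_t$ requires
$$
c\sqrt\lambda\,\|x_t\|\le\|\widetilde Q_1'\varepsilon_t\|+\|\widetilde Q_2'\varepsilon_t\|.
$$
Thus, for $t\notin T_0$,
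$$
P(\mathcal E_0,\ \check s_t\ne s_t\mid\mathcal F_{t-1})\le C\lambda^{-k_0/2}=o(1). \tag{16}
$$

Let $N(h)$ count the $t\notin T_0$ with $q_0\le\|y_{t-1}\|^2<q_0+h\lambda$. Let $N^*(h)$ be $I(\mathcal E_0)$ times the number of these $t$ with $\check s_t\ne s_t$. Suppose that $\mathcal E_0$ holds and that $\widehat r$ assigns an observation of Regime 2 to Regime 1. Since $\widehat r$ has no more disagreements than $r_0$,
$$
2N^*(h)\ge N(h)\ge1\qquad\text{for some }h>0. \tag{17}
$$

For a small constant $h_0$ and $1/n\le h\le h_0$, Lemma 1 gives
$$
c(R)\,h\,I(s_{t-1}=\ell,\ V_{t-2}\le R)\ \le\ P\big(q_0\le\|y_{t-1}\|^2<q_0+h\lambda\mid\mathcal F_{t-2}\big)\ \le\ Ch. \tag{18}
$$
For the lower bound we restrict to $\mathcal N_{t-1}$. For the upper bound we discard the event $|\xi_{t-1}|>c\lambda/\sqrt p$. Its conditional probability is $o(1/n)$, because $\xi_{t-1}$ has bounded moments of all orders and $n\le p^C$.

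Fix $\epsilon>0$ and work on the event of Lemma 2(a) for the block $T_1$ and Regime $\ell$. For a large constant $L$, let $h_j=2^jL/n$ for $0\le j\le j^*$, where $j^*$ is the last index with $h_j\le h_0/2$.

Center the summands of $N(h)$ and $N^*(h)$ by their means given $\mathcal F_{t-2}$. After separating even and odd $t$, they are martingale differences, with total variance at most $Cnh$. By (16), (18) and Chebyshev's inequality,
$$
N(h_j)\ge cnh_j\quad\text{and}\quad N^*(2h_j)<cnh_j/2\qquad\text{for all }j\le j^*,
$$
except with probability at most $\sum_jC/(nh_j)\le C/L$. This excludes (17) for $L/n\le h\le h_{j^*}$.

For $h>h_{j^*}$, we have $N(h)\ge cn$, while $N^*(h)\le N^*(\infty)=o_p(n)$ by (16). For $h<L/n$, (16) and (18) give $\mathrm EN^*(L/n)=o(1)$. Letting $L\to\infty$ and then $\epsilon\to0$ shows that the probability of (17) tends to zero. The same argument applies below $q_0$. This proves the first assertion.

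On the event of exact classification, the estimator equals the one computed from the true labels with $\widehat q=\min\{\|y_{t-1}\|^2:t\in T_1,\ s_t=2\}$. This $\widehat q$ is determined before $T_4$. The lower bound on $N(L/n)$, applied within $T_1$, gives
$$
0\le\widehat q-q_0=O_p(\lambda/n)=O_p(\rho^2\sqrt p)=o_p(\sqrt p).
$$
The proof of Theorem 2 covers such a $\widehat q$, so $\Delta=O_p(\rho)$. ∎
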